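# The Price of Determinism in Distributed Online Gradient-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free methods for distributed online optimization usually probe the losses along random directions. This paper asks whether the randomness can be dropped, as it can offline. We consider $n$ agents, $\mu$-strongly convex and $L$-smooth losses on $\mathbb R^m$, and two function values per agent per round. Up to polynomial factors, the minimax dynamic regret of deterministic algorithms over $T$ rounds is

$$\min\Big\{P,\ T^2V,\ N^2V,\ \big(1+\tfrac Nn\big)^2V+NH\Big\},\qquad N=\Big(\frac{L+\mu}{2\sqrt{L\mu}}\Big)^{m},$$

where $V$, $H$ and $P$ bound the cumulative squared drift, heterogeneity and gradient variation. A randomized algorithm pays only a polynomial multiple of $V$. We also find the exact exponent when $k$ values are available per round. The exponential gap closes at $k/m=\big(\frac{L-\mu}{L+\mu}\big)^2$.

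**Index Terms.** Distributed online optimization, gradient-free feedback, deterministic algorithms, dynamic regret, minimax bounds.

## I. Introduction

In distributed online optimization, a network of agents follows the minimizer of an average of private losses that change over time. Performance is commonly measured by dynamic regret [2]. For strongly convex and smooth losses, gradient methods have regret proportional to the path length of the minimizers [3], or to its squared version [4]. Gradient tracking gives related bounds over networks, with an additional gradient-variation term [5]. For static regret under compressed communication, see [6] and its references.

When only function values are available, the gradient is usually replaced by a difference quotient along a random direction [7], [8]. Zhu, Shi, Xu, Cao and Chen [1] combine this estimator with compressed gradient tracking. Their regret bound involves three measures of the environment: the drift of the minimizer, the variation of the local gradients, and their heterogeneity at the minimizer.

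It is not evident that the directions need to be random. Offline, one can measure the $m$ partial derivatives in turn. Online, a deterministic method is available if each loss can be evaluated $m+1$ times [8]. Upper bounds for online coordinate descent with random and deterministic rules appear in [9]. Recent separations between deterministic and randomized methods concern offline nonconvex problems, and they are exponential in the nonsmooth case [10]–[12]. We know of no such separation for tracking the minimizer of smooth, strongly convex losses.

**Table I.** Dynamic regret for strongly convex, smooth losses. Smoothing terms are omitted, and symbols are defined in Section II.

| Reference | Feedback per round | Deterministic? | Result |
|---|---|---|---|
| [4] | several gradients | yes | $O(1+V_T)$ |
| [5] | local gradient | yes | $O(1+\sum\mathbf p_t+\sum\mathbf v_t)$ |
| [9] | random block of the gradient | no | $O(1+\sum\mathbf v_t)$ |
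| [1] | two values | no | $O(1+P_T+V_T+H_T)$ |
| Corollary 1 | two values | yes | minimax regret in $(V,H,P)$, up to polynomial factors |
| Theorem 3 | $k$ values | yes | exact exponent of the coefficient of $V$ |

The answer depends on which of the three measures in [1] is small. Our contributions are as follows.

- We prove a lower bound for all deterministic algorithms, with arbitrary query points and unlimited communication. Regret can grow linearly for exponentially many rounds even if every loss has the same minimizer.
- We give a deterministic algorithm with the same exponential base. Together with a coordinate sweep, it determines the minimax regret jointly in the three measures and the number of agents.
- For $k\approx\alpha m$ values per round, we show that the exponent is a binary relative entropy, which vanishes at a sharp threshold.

The lower bound is a resisting-oracle argument [13], and the algorithm discards candidates in the manner of the halving method [14]. It needs large, well-separated clusters in an arbitrary point set. Har-Peled and Rogge [15] find such clusters with a loss exponential in the dimension and logarithmic in the spread. We need the exact base of that exponential, and obtain it from the isodiametric inequality.

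Section II sets up the problem. Section III presents the algorithm and the regret bounds, Section IV evaluates the lower bound numerically, and Section V concludes. Most proofs are in the Appendix.

*Notation.* The norm is Euclidean, $B(c,r)$ is a closed ball, and $\Pi_U$ is the orthogonal projection onto a subspace $U$. We write $z_U=\Pi_Uz$ and $z_\perp=z-z_U$. The symbol $\mathrm{poly}(\cdot)$ denotes a quantity bounded by a fixed polynomial in its arguments. Finally, $\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$.

## II. Preliminaries

### A. Problem Formulation

Let $m\ge3$ and $0<\mu<L$, and let $\mathcal F$ be the class of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^m$. Set

$$\kappa=\frac L\mu,\qquad \gamma=\frac{L-\mu}{L+\mu},\qquad \chi=\frac{L+\mu}{2\sqrt{L\mu}}=\frac1{\sqrt{1-\gamma^2}},\qquad N=\chi^m .$$

Note that $1<\chi^2\le\kappa$ and $1-\gamma\ge1/(2\chi^2)$.

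In round $t=0,\dots,T$, agent $i$ commits to a decision $x_{i,t}$, evaluates its loss $f_{i,t}$ at $k$ adaptively chosen points, and exchanges messages with its neighbors. Unless stated otherwise, $k=2$. This is the feedback of [1], whose estimator uses one perturbed and one unperturbed value. The loss sequence is fixed before play.

**Assumption 1.** The $n$ agents form a connected undirected graph of diameter at most $D$, where $D\ge1$. They know the graph, $\mu$ and $L$.

**Assumption 2.** Every $f_{i,t}$ belongs to $\mathcal F$.

Let $f_t=\frac1n\sum_if_{i,t}$, with minimizer $x_t^\star$, and let $\bar x_t=\frac1n\sum_ix_{i,t}$. As in [1], the dynamic regret is

$$R_T=\sum_{t=1}^T\big[f_t(\bar x_t)-f_t(x_t^\star)\big],$$

and the environment is described by

$$\mathbf v_t=\|x_{t+1}^\star-x_t^\star\|,\quad \mathbf p_t=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,\quad \bar\sigma_t^2=\frac1n\sum_i\|\nabla f_{i,t}(x_t^\star)\|^2 .$$

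Put $V_T=\sum_{t<T}\mathbf v_t^2$, $\ P_T=L^{-2}\sum_{t<T}\mathbf p_t^2$ and $H_T=L^{-2}\sum_{t<T}\bar\sigma_t^2$.

**Definition 1.** For $V\in[0,\infty)$ and $H,P\in[0,\infty]$, let $\mathcal R_k(V,H,P)=\inf\sup R_T$. The infimum is over deterministic algorithms. The supremum is over loss sequences with $x_0^\star=0$, $V_T\le V$, $H_T\le H$ and $P_T\le P$.

### B. Communication and Compression

Messages and local computation are unrestricted in Definition 1, so our lower bounds apply under every deterministic compression scheme.

Except for Algorithm 2 with more than one group, our algorithms send one scalar per link, direction and round. A scalar sent as a multiple of a coordinate vector passes unchanged through both compressors presented in [1], namely top-coordinate sparsification and the stochastic quantizer.

### C. Gradient-Free Feedback

A *query* is a pair $(y,U)$, where $y\in\mathbb R^m$ and $U$ is a subspace with an orthonormal basis $u_1,\dots,u_b$, $b\le k-1$. Given a smoothing parameter $\nu>0$, the *answer* of $f$ is

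$$a_f(y,U)=\frac2{L+\mu}\sum_{l=1}^b\frac{f(y+\nu u_l)-f(y)}\nu\,u_l .$$

If $U$ is spanned by a unit vector $u$, we write $(y,u)$ and treat the answer as a scalar. An answer $a$ is *$\zeta$-accurate for $z$* if

$$\|a-\Pi_U(y-z)\|\le\gamma\|y-z\|+\zeta. \tag{1}$$

**Lemma 1.** If $f\in\mathcal F$ has minimizer $x_f$, then for every $z$ its answers are $\zeta$-accurate for $z$ with $\zeta=2\|x_f-z\|+\sqrt m\,\nu$.

*Proof.* By smoothness, the answer is within $\sqrt m\,\nu$ of $\frac2{L+\mu}\Pi_U\nabla f(y)$. The gradient step satisfies $\|y-x_f-\frac2{L+\mu}\nabla f(y)\|\le\gamma\|y-x_f\|$ [16, Sec. 2.1]. Replacing $x_f$ by $z$ on both sides costs at most $2\|x_f-z\|$. ∎

## III. Deterministic Gradient-Free Tracking

### A. Algorithm Description

By (1), a scalar answer is guaranteed to have the correct sign only if the minimizer lies in a double cone with apex $y$ and half-angle $\arccos\gamma$. The algorithm places these cones so that both halves contain many candidate minimizers. Set

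$$\beta=\Big(1+\frac1m\Big)\chi,\qquad \delta=\frac1{8m\chi^2}.$$

Two balls $B_\pm=B(c_\pm,r_\pm)$ are *separated* if $\|c_+-c_-\|\ge\beta(r_++r_-)$. To *test* them, make the query

$$y=\frac{r_-c_++r_+c_-}{r_++r_-},\qquad u=\frac{c_+-c_-}{\|c_+-c_-\|}.$$

The test *rejects* $B_+$ if the answer is nonnegative, and rejects $B_-$ otherwise.

The algorithm relies on two geometric facts, both proved in the Appendix.

**Lemma 2.** There is a set $\mathcal U$ of $O(m^2N\ln(m\kappa))$ unit vectors such that $\max_{u\in\mathcal U}\langle u,w\rangle\ge\gamma+\delta$ for every unit vector $w$.

**Lemma 3.** Let $S\subset B(x,r)$ be finite, let $j\ge1$ be an integer, let $0<\rho\le r$, and put

$$M=8\beta^m\big(1+m\ln(2mr/\rho)\big).$$

Suppose that no two separated balls of radii at least $\rho$ contain $j$ points of $S$ each. Then some $Z\subseteq S$ of diameter at most $2(1+\beta)\rho$ satisfies $|S\setminus Z|\le(j-1)M$.

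**Algorithm 1: Localization from a point $x$.** All choices are made by fixed rules.

1. *Find the scale.* Query $(x,u)$ for all $u\in\mathcal U$, and let $A$ be the largest absolute answer. If $A=0$, return $x$. Otherwise set
$$r=\frac{2A}\delta,\qquad \rho=\frac A{100\chi^2},\qquad h=\frac\rho{2m},\qquad \rho_1=5\chi\rho .$$
Let $S$ be a maximal subset of $B(x,r)$ with pairwise distances at least $h$. Start an empty list of finalists.
2. *Discard candidates.* While $S\ne\emptyset$, do the following.
   - Put $j=\lceil|S|/(2M)\rceil$. Greedily select pairs of $j$-point subsets of $S$, all disjoint, such that each pair lies in two separated balls of radii at least $\rho$. Stop when no further pair exists.
   - Apply Lemma 3 to the unselected points. Delete the resulting set $Z$ from $S$. If $Z$ is nonempty, make one of its points a finalist.
   - Test every selected pair, and delete the subset whose ball is rejected.
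3. *Compare finalists.* For every two finalists at distance at least $2\beta\rho_1$, test the balls of radius $\rho_1$ around them. Return a finalist that is never rejected, or $x$ if there is none.

**Algorithm 2: Tracking with $g$ groups, $1\le g\le n$.**

1. Split the agents into $g$ groups of size at least $\lfloor n/g\rfloor$, and set $x^{(0)}=0$.
2. Throughout epoch $s$, every agent plays $x^{(s)}$ and runs its own copy of Algorithm 1 from that point.
3. Divide each batch of queries evenly among the groups. In one round, all members of a group make the same query, and the mean of their answers is used. Share the results before the next batch.
4. Let $x^{(s+1)}$ be the output. Pad the epochs to a common length.

Sharing a batch takes at most $2D$ extra rounds. For $g=1$, it suffices to pipeline partial sums up a breadth-first tree and the means back down.

### B. Dynamic Regret Analysis

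Algorithm 1 halves the error without knowing its size, and it amplifies perturbations only polynomially.

**Lemma 4.** For any answers, Algorithm 1 uses $\mathrm{poly}(m,\kappa)$ batches of at most $\mathrm{poly}(m,\kappa)N$ queries each. If all answers are $\zeta$-accurate for $z$, its output $x^+$ satisfies

$$\|x^+-z\|\le\tfrac12\|x-z\|+K\zeta,\qquad K=1002\chi^2\delta^{-3}.$$

*Proof.* See the Appendix.

To state the lower bound, define

$$\Phi=\min\Big\{P,\ T^2V,\ N^2V,\ \big(1+\tfrac Nn\big)^2V+NH\Big\}.$$

**Theorem 1.** On every graph,

$$\mathcal R_2(V,H,P)\ge\frac{\mu\,\Phi}{432\,m^2\kappa^2}.$$

Moreover, if $nT<\chi^{m-2}$, every deterministic algorithm has $R_T\ge\mu T/2$ on some sequence whose local losses are all minimized at one and the same unit vector.

*Proof.* See the Appendix.

**Theorem 2.** Let Assumptions 1 and 2 hold, and put $\tau_g=N/g+D$. For every $T$, Algorithm 2 satisfies

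$$R_T\le\mathrm{poly}(m,\kappa)\,L\Big(\tau_g\|x_0^\star\|^2+\tau_g^2V_T+(g-1)\tau_gH_T+T\nu^2\Big).$$

*Proof.* See the Appendix.

The next bounds come from elementary coordinate sweeps. Part (b), which is in the spirit of [9], supplies the randomized benchmark.

**Proposition 1.** Let Assumptions 1 and 2 hold, with $k=2$.

(a) A deterministic algorithm has $R_T\le\mathrm{poly}(m,\kappa,D)\,L\,(\|x_0^\star\|^2+P_T+T\nu^2)$.

(b) A randomized algorithm has $\mathbb ER_T=O(L\kappa^2)\big((m+D)\|x_0^\star\|^2+(m+D)^2V_T+mT\nu^2\big)$.

*Proof.* See the Appendix.

**Corollary 1.** On every graph satisfying Assumption 1,

$$\frac{\mu\,\Phi}{432\,m^2\kappa^2}\le\mathcal R_2(V,H,P)\le\mathrm{poly}(m,\kappa,D)\,L\,\Phi .$$

*Proof.* The lower bound is Theorem 1. For the upper bound, let $\nu\downarrow0$. Proposition 1(a) gives the first term of $\Phi$. Staying at the origin gives the second, because $\|x_t^\star\|^2\le tV$. Theorem 2 with $g=1$ gives the third. For the fourth, take $g=\min\{n,\lfloor N\rfloor\}$, so that $\tau_g\le4D(1+N/n)$ and $g\tau_g\le2DN$. ∎

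**Remark 1.** The three measures in [1] play different roles. A bound containing $P_T$ can be attained deterministically with polynomial constants. A bound in $V_T$ and $H_T$ alone cannot. Adding agents does not remove this obstruction, since it can lower the coefficient of $V$ only at the cost of the term $NH$.

**Remark 2.** In [1], only the global loss is assumed strongly convex. Theorem 1 holds for this larger class as well. Proposition 1 and the case $g=1$ of Theorem 2 use only $f_t\in\mathcal F$. For that class the minimax regret is therefore $L\min\{P,T^2V,N^2V\}$, up to a factor $\mathrm{poly}(m,\kappa,n)$.

We now allow more function values. Let $\Gamma(m,k)=\sup_T\mathcal R_k(1,\infty,\infty)$. By scaling, this is the best horizon-independent coefficient of $V$.

**Theorem 3.** Fix $\mu$, $L$ and the graph. Let $m\to\infty$ with $k\ge2$ and $k/m\to\alpha$. If $0\le\alpha<\gamma^2$, then

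$$\lim\frac1m\ln\Gamma(m,k)=\mathrm{KL}(\alpha\|\gamma^2)>0 .$$

If $\alpha>\gamma^2$, then $\Gamma(m,k)=O(m^2)$.

*Proof.* See the Appendix.

**Remark 3.** Since $\mathrm{KL}(0\|\gamma^2)=2\ln\chi$, taking $o(m)$ values per round does not improve the two-value exponent. On the other hand, the $m+1$ values used in [8] are more than tracking requires: any fixed fraction above $\gamma^2$ suffices.

## IV. Numerical Illustration

Table II evaluates the formulas above for $n=30$, the network size in [1]. No simulation is involved. For every horizon below the value in the fourth column, each deterministic two-value algorithm has $R_T\ge\mu T/2$ on some sequence with $V_T=H_T=0$ and $\|x_0^\star\|=1$. On the same sequence, the bound of Proposition 1(b) tends to $O(L\kappa^2(m+D))$ as $\nu\to0$.

**Table II.** Duration of linear regret and the threshold of Theorem 3.

| $\kappa$ | $m$ | $\chi$ | $\chi^{m-2}/n$ | threshold $\gamma^2$ |
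|---|---|---|---|---|
| 2 | 1000 | 1.061 | $1.1\times10^{24}$ | 0.111 |
| 4 | 100 | 1.250 | $1.0\times10^{8}$ | 0.360 |
| 100 | 20 | 5.050 | $1.5\times10^{11}$ | 0.961 |

## V. Conclusions

When only the motion of the minimizer is controlled, randomization gives an exponential advantage in gradient-free tracking. We determined the exponent for every number of function values below the threshold. For two values, we also determined the joint dependence on drift, heterogeneity, gradient variation and network size.

The polynomial factors have not been optimized. The upper bounds concern information only, since Algorithm 1 stores at least exponentially many candidates.

## Appendix

### Some Basic Lemmas

**Lemma 5.** Suppose all agents play $x^{(s)}$ in rounds $s\tau,\dots,(s+1)\tau-1$, and put $e_s=\|x^{(s)}-x_{s\tau}^\star\|$. Suppose that for some $0\le\eta<1$,

$$\|x^{(s+1)}-x_{s\tau}^\star\|\le\eta e_s+\xi_s\quad\text{whenever }(s+1)\tau\le T .$$

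Then

$$R_T\le\frac{3L\tau}{(1-\eta)^2}\Big(e_0^2+\tau V_T+\sum_s\xi_s^2\Big).$$

The same bound holds for $\mathbb ER_T$ if distances are replaced by their root mean squares.

*Proof.* Let $\Delta_s$ be the sum of $\mathbf v_t$ over the rounds $t<T$ of epoch $s$. By Cauchy–Schwarz, $\|\Delta\|_2^2\le\tau V_T$. From $e_{s+1}\le\eta e_s+\xi_s+\Delta_s$ we get $(1-\eta)\|e\|_2\le e_0+\|\xi\|_2+\|\Delta\|_2$. Smoothness gives

$$R_T\le\frac{L\tau}2\|e+\Delta\|_2^2\le\frac{L\tau}{2(1-\eta)^2}\big(e_0+\|\xi\|_2+2\|\Delta\|_2\big)^2 .$$

Cauchy–Schwarz finishes the proof. In the random case, use Minkowski's inequality in the same steps. ∎

We keep the notation $\Delta_s$ below.

**Lemma 6.** Fix $0<c<1$ and an integer $l\ge1$. Let $W\subset\mathbb R^m$ have dimension $l$, and let $U$ be a uniformly random subspace of dimension $b$, where $b/m\to\alpha\in(0,c^2)$. Then

$$\Pr\big(\|w_U\|\ge c\|w\|\text{ for all }w\in W\big)=\exp\Big(-\frac{lm}2\mathrm{KL}(\alpha\|c^2)+o(m)\Big).$$

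*Proof.* Let $X$ be the $l\times l$ matrix of the quadratic form $\|w_U\|^2$ in an orthonormal basis of $W$. For large $m$, it has the matrix beta distribution [17, Sec. 3.3], with density proportional to

$$\det(X)^{(b-l-1)/2}\det(I-X)^{(m-b-l-1)/2},\qquad 0\preceq X\preceq I .$$

The $(2/m)$-th power of this expression converges uniformly to $\prod_i\lambda_i^\alpha(1-\lambda_i)^{1-\alpha}$, where the $\lambda_i$ are the eigenvalues of $X$. This function is largest at $\alpha I$, and on $\{X\succeq c^2I\}$ it is largest at $c^2I$. Laplace's principle gives the claim. ∎

### Some Auxiliary Results

**Lemma 7.** Suppose two separated balls of radii at least $\rho$ are tested, and the answer is $\delta\rho$-accurate for $z$. A ball within distance $h=\rho/(2m)$ of $z$ is not rejected.

*Proof.* Suppose the ball is $B_+$. Write $c_+=y+tu$. Then $t\ge\beta r_+$, so $t/\chi\ge r_++2h$.

Let $\psi(p)=\langle u,p-y\rangle-\gamma\|p-y\|$. If $\|p-c_+\|\le t/\chi$, expanding the square gives

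$$2t\langle u,p-y\rangle\ge\|p-y\|^2+\gamma^2t^2\ge2\gamma t\|p-y\|,$$

so $\psi(p)\ge0$. This applies to $p=z-hu$. Hence $\psi(z)\ge(1-\gamma)h\ge2\delta\rho$. By (1), the answer is at most $-\psi(z)+\delta\rho<0$. For $B_-$, the symmetric argument shows that the answer is positive. ∎

The lower bounds use the reference loss

$$\phi(x)=\frac\lambda2\|x\|^2,\qquad \lambda=\frac{2L\mu}{L+\mu}.$$

Here $L-\lambda=\gamma L$, $\ \lambda-\mu=\gamma\mu$ and $\lambda\chi=\sqrt{L\mu}$.

**Lemma 8.** Let $U$ be a subspace, $z\ne0$ and $1\le\theta\le3/2$, and suppose $\theta\|z_U\|\le\gamma\chi\|z_\perp\|$. Then some $f\in\mathcal F$ satisfies

$$f=\phi\text{ on }U,\qquad \nabla f(z)=(1-\theta)\lambda z,\qquad \sup_x\|\nabla f(x)-\nabla\phi(x)\|\le5L\|z\| .$$

*Proof.* The hypothesis forces $z_\perp\ne0$. Put $e=z_\perp/\|z_\perp\|$, $\ \xi=\theta\lambda/(L-\mu)$, and

$$b_0=-\frac{\xi z_U}{\|z_\perp\|},\qquad b_1=b_0+\frac L{L+\mu}e,\qquad b_2=b_0-\frac\mu{L+\mu}e .$$

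The hypothesis gives $\|b_0\|\le\sqrt{L\mu}/(L+\mu)$. Since $b_0\perp e$,

$$(L-\mu)\|b_1\|^2\le L-\lambda,\qquad (L-\mu)\|b_2\|^2\le\lambda-\mu. \tag{2}$$

Let $\ell_i(x)=\langle b_i,x\rangle+c$ for $i=1,2$. Because $b_1-b_2=e$, the constant $c$ can be chosen so that

$$\ell_1(z)=\|z_\perp\|\Big(\frac\mu{L+\mu}-\xi\Big),\qquad \ell_2(z)=-\|z_\perp\|\Big(\frac L{L+\mu}+\xi\Big).$$

Let $G$ be a Huber function, whose derivative is the identity clipped at $\pm(1+\xi)\|z\|$. Define

$$f=\phi+(L-\mu)\,(G\circ\ell_1-G\circ\ell_2).$$

The function $G$ is convex and $1$-smooth. By (2), both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex, so $f\in\mathcal F$. On $U$ we have $\ell_1=\ell_2$, so $f=\phi$ there.

No clipping occurs at $z$, and $\ell_1(z)b_1-\ell_2(z)b_2=-\xi z$. This gives the value of $\nabla f(z)$. Finally, $\|b_i\|\le1$ yields $\|\nabla f-\nabla\phi\|\le2(L-\mu)(1+\xi)\|z\|\le5L\|z\|$. ∎

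Given $\theta_0\ge1$, say that $U$ *exposes* a unit vector $w$ if $\theta_0\|w_U\|>\gamma\chi\|w_\perp\|$. For $\theta_0=1$, this means $\|w_U\|>\gamma$. Let $q$ be the probability that a fixed subspace of dimension $k<m$ exposes a uniformly random $w$.

**Lemma 9.** Let $1\le\tau\le T$ be an integer and let $E>0$. Suppose that either

1. $\theta_0=1$ and $(\tau-1)q<1/n$, or
2. $\theta_0=m/(m-1)$ and $(\tau-1)q\le1/m$.

Then for every deterministic algorithm there is a sequence with $x_0^\star=0$ and

$$R_T\ge\mu E/6,\qquad V_T=E/\tau^2,\qquad P_T\le100E,\qquad H_T\le\tfrac32qE .$$

In case 1, the sequence has $H_T=0$.

*Proof.* Run the algorithm with every loss equal to $\phi$. Let $U_{i,t}$ be a $k$-dimensional subspace containing the points evaluated by agent $i$ in round $t$. Let $q_t(w)$ be the fraction of agents whose subspace exposes $w$ in that round.

By averaging, some $w$ has $\sum_{t=1}^{\tau-1}q_t(w)\le(\tau-1)q$. Fix this $w$. In case 1 these $q_t$ all vanish, because they are multiples of $1/n$. In case 2 they are at most $1/m$. In both cases $1/(1-q_t)\le\theta_0\le3/2$.

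Put $v=(E/\tau^3)^{1/2}$ and $z_t=\pm tvw$, with one sign for all $t$. Define the losses as follows.

- In round $0$, every loss is $\phi$.
- In rounds $1\le t<\tau$, agents whose subspace exposes $w$ keep $\phi$. Every other agent receives the function of Lemma 8 for $U_{i,t}$, $z_t$ and $\theta=1/(1-q_t)$.
- From round $\tau$ on, every loss is $\phi(x-z_\tau)$.

For $1\le t<\tau$, a fraction $q_t$ of the local gradients at $z_t$ equal $\lambda z_t$, and the others equal $-\frac{q_t}{1-q_t}\lambda z_t$. Therefore

$$x_t^\star=z_t,\qquad \bar\sigma_t^2=\lambda^2\|z_t\|^2\frac{q_t}{1-q_t}.$$

The claims about $V_T$ and $H_T$ follow. Also $\mathbf p_t\le10L\tau v$ for $t<\tau$ and $\mathbf p_t=0$ afterwards, so $P_T\le100E$.

By induction on the evaluations, every value observed before round $\tau$ agrees with the reference run. Hence $\bar x_1,\dots,\bar x_\tau$ do not depend on the sign. By strong convexity, the regret averaged over the two signs is at least $\frac\mu2\sum_{t\le\tau}t^2v^2\ge\mu E/6$. ∎

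### Proof of Lemma 2

Let $\omega_m$ be the volume of the unit ball, so that $\omega_m\le2\omega_{m-1}$. The spherical cap $\{u:\langle u,w\rangle\ge\gamma+2\delta\}$ projects onto an $(m-1)$-dimensional ball of squared radius

$$1-(\gamma+2\delta)^2\ge\chi^{-2}\Big(1-\frac1{2m}\Big).$$

The sphere has area $m\omega_m$, so the cap has normalized measure at least $1/(4mN)$.

Take a $\delta$-net of the sphere with at most $(3/\delta)^m$ points, and draw more than $4m^2N\ln(3/\delta)$ independent uniform vectors. By the union bound, with positive probability they meet the cap of every net point. Any such outcome can serve as $\mathcal U$. ∎

### Proof of Lemma 3

If $|S|<j$, take $Z=\emptyset$. Otherwise, let $d(c)$ be the least $t\ge\rho$ for which $B(c,t)$ contains at least $j$ points of $S$. The function $d$ is $1$-Lipschitz. Put $\Omega_t=\{c:d(c)\le t\}$ and $\Omega=\Omega_{2mr}$.

**Step 1: An upper bound.** Two points of $\Omega_t$ at distance $2\beta t$ or more would be the centers of a forbidden pair of balls. So $\Omega_t$ has diameter at most $2\beta t$.

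The isodiametric inequality [18, Ch. 2] says that a ball has the largest volume among sets of a given diameter. Thus $\mathrm{vol}(\Omega_t)\le\omega_m(\beta t)^m$, and

$$\int_\Omega d(c)^{-m}\,\mathrm dc=\frac{\mathrm{vol}(\Omega)}{(2mr)^m}+\int_\rho^{2mr}\frac{m\,\mathrm{vol}(\Omega_t)}{t^{m+1}}\,\mathrm dt\le\frac{\omega_mM}8. \tag{3}$$

**Step 2: The contribution of one point.** Fix $p\in S$ and a unit vector $w$, and let $\varphi(t)=t/d(p+tw)$. Since $d(p+tw)\le2r+t$, the function $\varphi$ first reaches $1-1/m$ at some $t_1\le2r(m-1)$.

For $0\le t\le t_1$, the point $c=p+tw$ lies in $\Omega$ and satisfies $\|c-p\|<d(c)$. Also $\varphi'\le(1+\varphi)/d\le2/d$ almost everywhere on this interval. Hence

$$\int_0^{t_1}\frac{t^{m-1}}{d(p+tw)^m}\,\mathrm dt\ge\frac12\int_0^{t_1}\varphi^{m-1}\varphi'\,\mathrm dt=\frac{(1-1/m)^m}{2m}\ge\frac1{8m}.$$

Integrating over $w$ in polar coordinates gives

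$$\int_\Omega\mathbf 1\{\|c-p\|<d(c)\}\,d(c)^{-m}\,\mathrm dc\ge\frac{\omega_m}8. \tag{4}$$

**Step 3: Counting.** Let $Z$ consist of the points of $S$ within distance $\rho$ of $\Omega_\rho$. Its diameter is at most $2(1+\beta)\rho$.

For every $c$, the open ball of radius $d(c)$ around $c$ contains at most $j-1$ points of $S\setminus Z$. Indeed, it contains none if $d(c)=\rho$, and otherwise the claim follows from the minimality of $d(c)$. Summing (4) over $p\in S\setminus Z$ and applying (3) gives $|S\setminus Z|\le(j-1)M$. ∎

### Proof of Lemma 4

**Step 1: The number of queries.** The ratios $r/\rho$ and $r/h$ are $\mathrm{poly}(m,\kappa)$, and $\beta^m\le3N$. Thus $M\le\mathrm{poly}(m,\kappa)N$. Initially $|S|\le(3r/h)^m$.

A pass of step 2 tests at most $|S|/(2j)\le M$ pairs and deletes half of the selected points. By Lemma 3, at most $(j-1)M\le|S|/2$ unselected points remain. So at most $3|S|/4$ points survive the pass.

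There are therefore $O(m\ln(m\kappa))$ passes, and at most that many finalists. Each pass is one batch, as are steps 1 and 3.

**Step 2: Large perturbations.** Let $e=\|x-z\|$. By (1) and Lemma 2,

$$\delta e-\zeta\le A\le2e+\zeta .$$

The output is always within $2A/\delta$ of $x$. If $\zeta\ge\delta^2e/(200\chi^2)$, it follows that $\|x^+-z\|\le(5e+2\zeta)/\delta\le K\zeta$.

**Step 3: Small perturbations.** Otherwise $0<\delta e/2\le A\le5e/2$. This gives $r\ge e$ and $\zeta\le\delta\rho$. In particular, some initial candidate $c^\star$ is within $h$ of $z$.

By Lemma 7, no test deletes $c^\star$, so it leaves $S$ as a member of some set $Z$. The corresponding finalist is within $2(1+\beta)\rho+h\le\rho_1$ of $z$.

By Lemma 7 again, this finalist is never rejected in step 3. Every finalist at distance at least $2\beta\rho_1$ from it is rejected in their common test. Hence

$$\|x^+-z\|\le(1+2\beta)\rho_1\le20\chi^2\rho=A/5\le e/2. \qquad∎$$

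### Proof of Theorem 1

For a plane $U$ and a uniform unit vector $w$, we have $\Pr(\|w_\perp\|<x)=x^{m-2}$ for $0\le x\le1$. Since $1+\gamma^2\chi^2=\chi^2$, exposure implies $\|w_\perp\|<\theta_0/\chi$. For both values of $\theta_0$, therefore,

$$q\le(\theta_0/\chi)^{m-2}\le3\kappa/N .$$

Assume $\Phi>0$ and put $c=3m\kappa$. At least one of $NH$ and $(1+N/n)^2V$ is at least $\Phi/2$.

- If $NH\ge\Phi/2$, use case 2 of Lemma 9 with $\tau=\min\{T,\lceil N/c\rceil\}$. Then $\tau^2V\ge\Phi/c^2$.
- Otherwise use case 1 with $\tau=\min\{T,\lceil N/(cn)\rceil\}$. Then $\tau\ge\min\{T,1+N/n\}/(2c)$, so $\tau^2V\ge\Phi/(8c^2)$.

In either case, $E=\Phi/(8c^2)$ respects all three budgets. This gives $R_T\ge\mu\Phi/(48c^2)$, which is the first claim.

For the second claim, take $\theta_0=1$, so that $q\le\chi^{2-m}$. Since $nTq<1$, some unit vector $w$ is exposed by none of the reference planes $U_{i,t}$ with $0\le t<T$. In these rounds, use Lemma 8 with $\theta=1$ and $z=\pm w$. In round $T$, use $\phi(x-z)$. The decisions do not depend on the sign, so one sign gives $R_T\ge\mu T/2$. ∎

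### Proof of Theorem 2

By Lemma 4, an epoch length $\tau\le\mathrm{poly}(m,\kappa)\tau_g$ suffices.

The answer of a group is the answer of its mean loss, which belongs to $\mathcal F$. If $g=1$, that loss has zero gradient at $x_t^\star$. If $g\ge2$, the group has at least $n/(2g)$ members, so the squared norm of this gradient is at most $2g\bar\sigma_t^2$. In both cases, strong convexity places the group's minimizer within $2\sqrt{g-1}\,\bar\sigma_t/\mu$ of $x_t^\star$.

By Lemma 1, all answers in epoch $s$ are $\zeta_s$-accurate for $x_{s\tau}^\star$, where

$$\zeta_s=2\Delta_s+\frac{4\sqrt{g-1}}\mu\max_{t\text{ in epoch }s}\bar\sigma_t+\sqrt m\,\nu .$$

Summing over the completed epochs gives

$$\sum_s\zeta_s^2\le12\tau V_T+48(g-1)\kappa^2H_T+3m\nu^2T/\tau .$$

By Lemma 4, Lemma 5 applies with $\eta=1/2$ and $\xi_s=K\zeta_s$, and the bound follows. ∎

### Proof of Proposition 1

Use epochs of length $O(m+D)$. In $m$ successive rounds, all agents query the $m$ coordinate directions at the current point $x$, in a common order. Let $a\in\mathbb R^m$ collect the mean answers, and set $x^+=x-a$. Let $t_0$ be the first round of the epoch, and put $z=x_{t_0}^\star$.

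(a) Use a fixed order. Each coordinate of $a$ differs from that of $a_{f_{t_0}}(x,\mathbb R^m)$ by at most $\frac2L\sum\mathbf p_t$, where the sum is over the epoch. Lemma 1 gives

$$\|x^+-z\|\le\gamma\|x-z\|+\sqrt m\Big(\nu+\frac2L\sum\mathbf p_t\Big).$$

Apply Lemma 5, using $1/(1-\gamma)\le\kappa$ and $\mathbf v_t\le\mathbf p_t/\mu$.

(b) In each epoch, shift the order cyclically by a uniform random amount, which one agent draws and broadcasts. Every coordinate is then equally likely to be measured in each of the $m$ rounds. Conditionally on $x$, Lemma 1 gives

$$\mathbb E\|x^+-z\|^2=\frac1m\sum_t\|x-z-a_{f_t}(x,\mathbb R^m)\|^2\le\big(\gamma\|x-z\|+2\Delta_s+\sqrt m\,\nu\big)^2 .$$

Apply the mean-square form of Lemma 5. ∎

### Proof of Theorem 3

In the upper bounds, all agents make the same queries ($g=1$), and we let $\nu\downarrow0$.

**Step 1: Above the threshold.** Let $b=\min\{k-1,m\}$. At the current point $x$, query the $m$ subspaces $U_1,\dots,U_m$ spanned by $b$ cyclically consecutive coordinates. Write the answers as $a_l=\Pi_{U_l}(x-z)+w_l$ with $w_l\in U_l$, and set $x^+=x-\frac1b\sum_la_l$.

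Since $\sum_l\Pi_{U_l}=bI$, Cauchy–Schwarz gives $\|\sum_lw_l\|^2\le b\sum_l\|w_l\|^2$. For $\zeta$-accurate answers it follows that

$$\|x^+-z\|\le\sqrt{m/b}\,\big(\gamma\|x-z\|+\zeta\big).$$

If $\alpha>\gamma^2$, then $\gamma\sqrt{m/b}$ is eventually bounded by a constant less than $1$. Lemmas 1 and 5 with $\tau=m+2D$ give $\Gamma=O(m^2)$.

**Step 2: The lower bound for $0<\alpha<\gamma^2$.** Take $\theta_0=1$. Lemma 6 with $l=1$ gives $q=\exp(-\frac m2\mathrm{KL}(\alpha\|\gamma^2)+o(m))$. Case 1 of Lemma 9, with $T=\tau=\lceil1/(nq)\rceil$ and $E=\tau^2$, gives $\Gamma\ge\mu/(6n^2q^2)$.

**Step 3: A query that discards many candidates.** Keep $0<\alpha<\gamma^2$. Fix $c\in(\gamma,1)$ and an integer $J$ such that

$$\varepsilon:=c\sqrt{1-1/J}-\gamma>0 .$$

Say that $U$ *sees* a subspace $W$ if $\|w_U\|\ge c\|w\|$ for all $w\in W$. Let $\pi_l$ be the probability that a uniform $(k-1)$-dimensional subspace sees a given $l$-dimensional one, with $\pi_0=1$. By Lemma 6,

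$$\pi_*:=\min_{1\le l\le J}\frac{\pi_l}{\pi_{l-1}}=\exp\Big(-\frac m2\mathrm{KL}(\alpha\|c^2)+o(m)\Big).$$

Take $r,\rho,h$ as in Algorithm 1, with $m$ large enough that $h\le\varepsilon\rho/6$. Let $S\subset B(x,r)$ be finite and nonempty, with mean $y$ and variance $s^2=|S|^{-1}\sum_{p\in S}\|p-y\|^2$. Say that an answer $a$ to $(y,U)$ *refutes* $p$ if

$$\|a-\Pi_U(y-p)\|>\gamma\|y-p\|+3h .$$

*Claim.* If $s>\rho$, there is a $(k-1)$-dimensional $U$ for which every answer refutes at least a fraction $\frac{\pi_*}J\big(\frac{\varepsilon\rho}{2r}\big)^2$ of $S$.

To prove this, draw $p_1,\dots,p_J$ independently and uniformly from $S$. Let $\bar p$ be their mean, and put

$$X=c\Big(\frac1J\sum_i\|p_i-\bar p\|^2\Big)^{1/2},\qquad Y=\gamma\Big(\frac1J\sum_i\|p_i-y\|^2\Big)^{1/2}+3h .$$

The root mean square of $X$ is $(\gamma+\varepsilon)s$, and that of $Y$ is at most $\gamma s+3h$. Since $X\le r$, we have $X\le Y+r\mathbf 1\{X>Y\}$. Minkowski's inequality yields

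$$\Pr(X>Y)\ge\Big(\frac{\varepsilon\rho}{2r}\Big)^2. \tag{5}$$

Let $W$ be the span of the vectors $p_i-y$. If $X>Y$ and $U$ sees $W$, then every answer $a$ refutes some $p_i$. Otherwise, because a mean minimizes the sum of squared distances, we would have

$$X\le\Big(\frac1J\sum_i\|\Pi_U(p_i-\bar p)\|^2\Big)^{1/2}\le\Big(\frac1J\sum_i\|a-\Pi_U(y-p_i)\|^2\Big)^{1/2}\le Y .$$

For each $U$, choose an answer that refutes the fewest points, and let $S_U\subseteq S$ be the set it refutes. Break ties by a fixed order on subsets, so that $U\mapsto S_U$ is semialgebraic and hence measurable.

Draw $U$ uniformly and independently of the $p_i$. Let $W'$ be the span of $p_2-y,\dots,p_J-y$. Then

$$\begin{aligned}
\Pr(X>Y)&=\mathbb E\,\frac{\mathbf 1\{X>Y,\ U\text{ sees }W\}}{\pi_{\dim W}}
\le J\,\mathbb E\,\frac{\mathbf 1\{p_1\in S_U,\ U\text{ sees }W\}}{\pi_{\dim W}}\\
&\le\frac J{\pi_*}\,\mathbb E\,\frac{\mathbf 1\{p_1\in S_U,\ U\text{ sees }W'\}}{\pi_{\dim W'}}
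\le\frac J{\pi_*}\max_U\frac{|S_U|}{|S|}.
\end{aligned}$$

The first inequality uses the symmetry of the $p_i$. The second uses $W'\subseteq W$ and $\dim W\le\dim W'+1$. The third uses the independence of $p_1$ from $(U,W')$. Together with (5), this proves the claim.

**Step 4: The upper bound.** Replace each pass of step 2 of Algorithm 1 by the following rule.

- If $s\le\rho$, make $y$ a finalist and delete all candidates within $2\rho$ of it. By Markov's inequality, these are at least three quarters of $S$.
- If $s>\rho$, make the query given by the claim and delete the refuted candidates.

Initially $\ln|S|=O(m\ln m)$, so the loop ends after at most $\mathrm{poly}(m)/\pi_*$ queries. The finalists remain in $B(x,r)$, and there are $O(m\ln m)$ of them.

If $\zeta\le\delta\rho$, then $\zeta\le h$, and (1) shows that a candidate within $h$ of $z$ is never refuted. Such a candidate therefore produces a finalist within $2\rho+h\le\rho_1$ of $z$. The error bound of Lemma 4 now follows exactly as before.

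Each query takes at most $2D+1$ rounds. Lemmas 1 and 5 give $\Gamma\le\mathrm{poly}(m)\,\pi_*^{-2}$, so

$$\limsup\frac1m\ln\Gamma\le\mathrm{KL}(\alpha\|c^2).$$

Letting $c\downarrow\gamma$ matches Step 2.

**Step 5: The case $\alpha=0$.** Theorem 2 gives $\limsup\frac1m\ln\Gamma\le2\ln\chi=\mathrm{KL}(0\|\gamma^2)$. Since $\Gamma$ is nonincreasing in $k$, Step 2 gives $\liminf\frac1m\ln\Gamma\ge\mathrm{KL}(\alpha'\|\gamma^2)$ for every $\alpha'\in(0,\gamma^2)$. Let $\alpha'\downarrow0$. ∎
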